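\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{Phase transitions in edge-weighted exponential random graphs: A classification of the attractive phase diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attractive two-parameter exponential random graph with edge weights in the unit interval is known to have a single first order transition curve, provided that the weight distribution satisfies a technical hypothesis. That hypothesis turns out to hold only on a weakly nowhere dense set of distributions. We remove it and classify the attractive phase diagrams up to combinatorial type. For every non-degenerate distribution, the transition set is a locally finite tree of analytic arcs, which start at critical points and merge as the attraction grows. Conversely, for any fixed interaction graph with at least two edges, every such tree, finite or infinite, arises from a log-concave weight distribution, with the number and degeneracies of the coexisting states prescribed at every node.
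\end{abstract}

\section{Introduction}
\label{intro}

Exponential random graphs model the dependence between the edges of a network by rewarding or penalizing small subgraphs \cite{FS}. In the dense regime, Chatterjee and Diaconis \cite{CD} expressed the limiting normalization constant as a variational problem and showed that the problem is one-dimensional when the interaction is attractive. Radin and Yin \cite{RY} solved it for two-parameter models on simple graphs and found one first order transition curve, ending in a critical point. Fluctuations at such critical points are the subject of recent work by Liu et al.\ \cite{LSSX} and Miao and Zhao \cite{MZ}.

Yin \cite{Yin} allowed the edges to carry weights with a common distribution $\mu$ and treated the uniform case. DeMuse, Larcomb and Yin \cite{DLY} then obtained the one-curve diagram for non-degenerate $\mu$ on $[0,1]$, under the standing hypothesis that
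\begin{equation}
\label{hyp}
K'''K'+(p-2)(K'')^2 \ \text{ has exactly one real zero.}
\end{equation}
Here $K$ is the cumulant generating function of $\mu$ and $p$ is the number of edges of the interaction graph. They remarked that several curves may appear when (\ref{hyp}) fails. The variational principle has since been extended to unbounded weights by Bhamidi et al.\ \cite{BCCD} and to colored edges by Bhattacharya et al.\ \cite{BDGZ}. To our knowledge, the possible phase diagrams have not been determined.

We determine them, up to combinatorial type, for the attractive two-parameter model with weights in $[0,1]$. Theorem \ref{structure} replaces the main theorem of \cite{DLY} by one that holds for every non-degenerate $\mu$: the transition set is a tree whose leaves are the critical points and whose branches all merge. Each node carries a label that records the coexisting states and their degeneracies. Theorem \ref{realization} shows that there is no further constraint on this labelled tree. For every $p\geq 2$, each one is the entire attractive phase diagram of some log-concave $\mu$. We also prove a sharp phase rule for finitely supported $\mu$, and show that the one-curve diagram, and with it (\ref{hyp}), is confined to a weakly nowhere dense set of distributions.

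Several ideas come from elsewhere. For $p=2$ the variational problem is that of a Curie--Weiss model with single-spin law $\mu$. Examples with richer transitions have long been known in that setting; see Blume et al.\ \cite{BEG} and Eisele and Ellis \cite{EE}. The notion of the type of a maximizer, and the use of quadrature to obtain prescribed types at one parameter value, go back to Ellis and Newman \cite{EN}; see also \cite{ENR}. The transition set is moreover the shock set of a scalar conservation law. Moro \cite{Moro} interpreted triple points as confluences of shocks, and Biondini et al.\ \cite{BMPS} used shocks to describe mean-field network models. Theorem \ref{structure} follows the pattern of the classical regularity theory for such laws \cite{Schaeffer} \cite{TT}, although we prove it directly. Our main contribution is the converse. Its difficulty is that the initial datum cannot be chosen freely. It must come from a cumulant generating function, satisfy possibly infinitely many exact coexistence conditions, and produce no other transition.

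The paper proceeds as follows. Section \ref{background} recalls the model. Section \ref{legendre} collects consequences of Legendre duality. Section \ref{maximization} states the classification and proves its direct half, and Section \ref{construction} proves the converse and the phase rule. Section \ref{asymptotics} discusses the size of the tree and its behavior far from the origin.

\section{Background}
\label{background}

Let $\mu$ be a probability measure on $[0,1]$ that is non-degenerate, that is, not a point mass. Under $\PR_n$, the edges of the complete graph on $\{1,\dots,n\}$ receive independent weights $x_{ij}=x_{ji}$ with law $\mu$, and $x_{ii}=0$. The homomorphism density of a finite simple graph $H$ in the resulting weighted graph $G_n$ is
\[
t(H,G_n)=n^{-|V(H)|}\sum_{\varphi:V(H)\to\{1,\dots,n\}}\ \prod_{\{i,j\}\in E(H)}x_{\varphi(i)\varphi(j)}.
\]
Let $H_1$ be an edge and let $H_2$ have $p\geq 2$ edges. The model with parameter $\beta=(\beta_1,\beta_2)$ is
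\[
d\PR_n^\beta=\exp\left(n^2\left(\beta_1t(H_1,G_n)+\beta_2t(H_2,G_n)-\psi_n^\beta\right)\right)d\PR_n,
\]
where $\psi_n^\beta$ is the normalization constant. We work throughout in the attractive half-plane $\beta_2\geq0$ and call $\beta_2$ the \emph{level} of $\beta$. Put
\[
M(\theta)=\int e^{\theta x}\mu(dx),\qquad K=\log M,\qquad I(u)=\sup_{\theta\in\R}\left(\theta u-K(\theta)\right),\qquad P(u)=u^p.
\]

\begin{theorem}[{\cite[Theorems 3.4 and 3.5]{Yin}; see also \cite[Theorem 3.9]{BCCD}}]
\label{variational}
For $\beta_2\geq0$ the limit $\psi_\infty^\beta=\lim_n\psi_n^\beta$ exists and equals the maximum over $u\in[0,1]$ of
\begin{equation}
\label{L}
L(u;\beta)=\beta_1u+\beta_2P(u)-\tfrac12I(u).
\end{equation}
Under $\PR_n^\beta$, the cut distance from $G_n$ to the set of constant graphons whose value maximizes (\ref{L}) tends to zero in probability.
\end{theorem}

As in \cite{RY} \cite{DLY}, a \emph{phase} is a maximal connected set of parameters on which $\psi_\infty^\beta$ is analytic. On the line $\beta_2=0$, analyticity means local agreement with an analytic function within the half-plane.

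\section{Legendre transform and duality}
\label{legendre}

It is convenient to define $M,K,I,L$ for non-degenerate measures of any finite mass, and to write $I[\mu]$ when the measure varies. Multiplying $\mu$ by the exponential of an affine function, which we call \emph{tilting}, changes $I$ by an affine function. It therefore translates the phase diagram in the $\beta_1$ direction.

Let $[a,b]$ be the convex hull of the support of $\mu$. We use the following standard facts \cite{Brown}. The map $K'$ is an increasing analytic diffeomorphism from $\R$ onto $(a,b)$ with inverse $I'$. The function $I$ is convex, lower semicontinuous, and infinite off $[a,b]$. We call $\theta=I'(u)$ the \emph{dual} of $u$. The probability measure proportional to $e^{\theta x}\mu(dx)$ has mean $u$ and variance $K''(\theta)=1/I''(u)\leq(u-a)(b-u)$. If $\mu_n\to\mu$ weakly, then $K$ converges with all derivatives on compact sets, and hence so does $I$ on compact subsets of $(a,b)$.

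Following \cite{RY} \cite{DLY}, write
\begin{equation}
\label{m}
m(u)=\frac{I''(u)}{2P''(u)},\qquad\text{so that}\qquad L''(u;\beta)=P''(u)\left(\beta_2-m(u)\right).
\end{equation}
The function $m$ is positive and analytic on $(a,b)$ and tends to infinity at both ends. Hypothesis (\ref{hyp}) says that $m'$ has exactly one zero.

Let $U(\beta)$ be the set of global maximizers of $L(\cdot\,;\beta)$. Since $I'$ is infinite at $a$ and $b$, every maximizer lies in $(a,b)$ and satisfies
\begin{equation}
\label{stationary}
I'(u)=2\beta_1+2\beta_2P'(u).
\end{equation}
So for bounded $\beta$ the maximizers stay in a compact subset of $(a,b)$. It follows that $U(\beta)$ is finite and that $U$ is upper semicontinuous: an open set containing $U(\beta)$ contains $U(\beta')$ for all $\beta'$ near $\beta$.

\begin{definition}
A maximizer $u$ has \emph{type} $k$ if $L-L(u)$ has a zero of order $2k$ at $u$. It is \emph{degenerate} if $k\geq2$. If $U(\beta)=\{u_1<\dots<u_r\}$ with types $k_1,\dots,k_r$, then $(k_1,\dots,k_r)$ is the \emph{signature} of $\beta$ and $\Lambda(\beta)=[u_1,u_r]$ is its \emph{span}. The \emph{transition set} $S$ consists of the parameters whose signature is not $(1)$.
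\end{definition}

By (\ref{m}), a maximizer of type $1$ has $m(u)>\beta_2$. A degenerate maximizer has $m(u)=\beta_2$ and is a strict local minimum of $m$, and by (\ref{stationary}) it determines $\beta$. We write $D_f(x,u)=f(x)-f(u)-f'(u)(x-u)$.

\begin{lemma}
\label{order}
\begin{enumerate}
\item[(i)] At a fixed level, the spans partition $(a,b)$ and are ordered in the same way as $\beta_1$.
\item[(ii)] If $u\in U(\beta)$ and $0\leq\tau<\beta_2$, then $u$ is the only maximizer at $(\beta_1+(\beta_2-\tau)P'(u),\tau)$, and it has type $1$ there.
\item[(iii)] If $\beta\in S$, then no point of $\Lambda(\beta)$ is a maximizer at a level above $\beta_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta,\beta'$ have the same level, with $\beta_1<\beta_1'$, $u\in U(\beta)$ and $u'\in U(\beta')$. Adding the two maximality inequalities gives $u\leq u'$, and (\ref{stationary}) excludes equality. For $x\in(a,b)$, the sets $\{\beta_1:\max U<x\}$ and $\{\beta_1:\min U>x\}$ are open and disjoint, and they are nonempty by (\ref{stationary}). They cannot cover $\R$, so some span contains $x$. This proves (i).

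Passing from $\beta$ to the parameter in (ii) decreases $L(x)-L(u)$ by $(\beta_2-\tau)D_P(x,u)$, which proves (ii). If $u\in\Lambda(\beta)$ were a maximizer at a higher level, then by (ii) it would be the maximizer of a parameter outside $S$ at level $\beta_2$. This contradicts (i) and proves (iii).
\end{proof}

The next lemma is our tool for excluding unwanted critical points. Call $u=K'(\theta)$ \emph{screened} if
\begin{equation}
\label{screen}
|K'(\theta')-K'(\theta)|>p\,K''(\theta)\,|\theta'-\theta|\qquad\text{for some }\theta'\in\R.
\end{equation}
This property is invariant under tilting. It is also open: if $u$ is screened for $\mu$, $\mu_n\to\mu$ weakly and $u_n\to u$, then $u_n$ is screened for $\mu_n$ for large $n$.

\begin{lemma}
\label{screened}
A screened point is not a degenerate maximizer for any $\beta$.
\end{lemma}

\begin{proof}
If $u=K'(\theta)$ is a degenerate maximizer, then $D_I(x,u)\geq2m(u)D_P(x,u)$ for all $x\in(a,b)$. Also
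\[
D_P(x,u)=(x-u)^2\sum_{j=0}^{p-2}(j+1)u^jx^{p-2-j}\geq\frac{P''(u)}{p}(x-u)^2.
\]
For $x=K'(\theta')$ we obtain
\[
\frac{(x-u)^2}{pK''(\theta)}\leq D_I(x,u)\leq D_I(x,u)+D_I(u,x)=(\theta'-\theta)(x-u),
\]
so (\ref{screen}) fails.
\end{proof}

\begin{lemma}
\label{variance}
Let $\Phi$ be convex and continuous on a compact interval and $+\infty$ outside it, with a minimum at $x_0$. Let $X$ have density proportional to $e^{-\Phi}$. If $\Phi(x_0\pm\delta)\geq\Phi(x_0)+1$, then $\ER(X-x_0)^2\leq6\delta^2$.
\end{lemma}

\begin{proof}
Assume $x_0=0$ and $\Phi(0)=0$. It suffices to bound the conditional second moment on each side of $0$ that has positive mass. Let $h=\sup\{x:\Phi(x)\leq1\}\leq\delta$. Then $\int_0^\infty e^{-\Phi}\geq h/e$. By convexity $\Phi(x)\geq x/h$ for $x>h$, so $\int_0^\infty x^2e^{-\Phi}\leq(1/3+5/e)h^3$. The ratio is at most $(5+e/3)h^2<6h^2$. The left side is the same.
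\end{proof}

\section{Maximization analysis}
\label{maximization}

We first describe the objects that classify the phase diagrams.

\begin{definition}
A \emph{phase tree} is a nonempty, at most countable set $T$ of nodes. Each node has a label $(k_1,\dots,k_r)$ of positive integers, other than $(1)$ and $(1,1)$, and an ordered list of $r-1$ distinct children. We write $w\preceq v$ if $w$ equals $v$ or descends from it. We require that each node have at most one parent and finitely many descendants, that no node descend from itself, and that any two nodes $w,w'$ satisfy $w,w'\preceq v$ for some $v$. A node with $r=1$ is a \emph{leaf}.
\end{definition}

A finite phase tree has a root. In an infinite one every node has a parent, and the descendants of the successive ancestors of any one node exhaust the tree. A \emph{node of $S$} is a parameter whose signature is neither $(1)$ nor $(1,1)$.

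\begin{theorem}
\label{structure}
Let $\mu$ be any non-degenerate probability measure on $[0,1]$ and let $H_2$ have $p\geq2$ edges. In the half-plane $\beta_2\geq0$ the following hold.
\begin{enumerate}
\item[(a)] The set $S$ is closed and nonempty, and $\psi_\infty^\beta$ is analytic exactly off $S$. The complement of $S$ is a single phase.
\item[(b)] Finitely many nodes lie below any given level. The rest of $S$ is a disjoint union of analytic arcs, along which
\begin{equation}
\label{slope}
\frac{d\beta_1}{d\beta_2}=-\frac{u_2^p-u_1^p}{u_2-u_1}.
\end{equation}
Every arc has a node as its lower endpoint. A node with $r$ maximizers is the upper endpoint of exactly $r-1$ arcs and the lower endpoint of exactly one.
\item[(c)] From each point of $S$ there is a unique ascending path in $S$. It reaches every higher level, and any two such paths eventually coincide. Thus the nodes form a phase tree $T(\mu,p)$. The labels are the signatures, and the children of a node are the lower endpoints of the arcs that enter it, taken from left to right.
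\item[(d)] Both first derivatives of $\psi_\infty^\beta$ jump across every arc. As $\beta\notin S$ tends to a leaf, the first derivatives converge and all three second derivatives tend to $+\infty$. If the leaf has label $(k)$ and level $\tau$, then on the arc leaving it the jump $u_2-u_1$ is asymptotic to $C(\beta_2-\tau)^{1/(2k-2)}$ for some $C>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{realization}
Let $H_2$ have $p\geq2$ edges and let $T$ be any phase tree. There is a probability measure $\mu$ on $[0,1]$, with a positive log-concave density on $(0,1)$, such that $T(\mu,p)$ is isomorphic to $T$, with all labels and orders of children preserved.
\end{theorem}

By (d), the leaves are the second order critical points. Their number can therefore be any of $1,2,\dots,\infty$. We also obtain the exact range of validity of the diagram found in \cite{DLY}.

\begin{corollary}
\label{single}
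In the setting of Theorem \ref{structure}, $S$ is a single decreasing curve ending in a critical point if and only if no parameter has three or more maximizers. Hypothesis (\ref{hyp}) is sufficient for this, but is not necessary for any $p$.
\end{corollary}

\begin{proof}
Both conditions say that $T(\mu,p)$ has only one leaf. Distinct leaves give distinct zeros of $m'$, so (\ref{hyp}) is sufficient. The tree with root $(1,2)$ and one child $(2)$ has one leaf but two degenerate maximizers, so a measure realizing it violates (\ref{hyp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
\emph{Step 1: the complement of $S$.}
Near a parameter of signature $(1)$, upper semicontinuity and the implicit function theorem show that the maximizer $u$ stays unique and of type $1$, and is analytic in $\beta$. So $S$ is closed and $\psi_\infty^\beta$ is analytic off $S$, with
\begin{equation}
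\label{hessian}
\nabla\psi_\infty^\beta=(u,u^p),\qquad
\nabla^2\psi_\infty^\beta=\frac{1}{-L''(u;\beta)}\begin{pmatrix}1&P'(u)\\ P'(u)&P'(u)^2\end{pmatrix}.
\end{equation}
The line $\beta_2=0$ misses $S$, and Lemma \ref{order}(ii) joins each $\beta\notin S$ to this line by a segment outside $S$. Hence the complement of $S$ is connected.

For $\beta\in S$ there is a point $x$ with $L'(x)=0$ and $L''(x)\geq0$, namely a degenerate maximizer or a local minimizer between two maximizers. Then $m(x)\leq\beta_2$ and $\beta_1=I'(x)/2-\beta_2P'(x)$. As the sublevel sets of $m$ are compact, $S\cap\{\beta_2\leq\tau\}$ is compact for every $\tau$.

\emph{Step 2: the local picture.}
Let $\beta^0\in S$ have level $\tau_0$ and maximizers $u_1<\dots<u_r$ of types $k_1,\dots,k_r$. Choose disjoint compact intervals $A_i$ around the $u_i$ as follows. If $k_i=1$, require $m>\tau_0$ on $A_i$. If $k_i\geq2$, require that $m'(u)$ have the sign of $u-u_i$ on $A_i$. Consider the box $|\beta_1-\beta_1^0|\leq\eta$, $|\beta_2-\tau_0|\leq\epsilon$. Take $\eta$ small and then $\epsilon<\eta/p$ small. We may then assume that throughout the box all maximizers lie in $\bigcup A_i$, that $m>\tau_0+\epsilon$ on $A_i$ when $k_i=1$, and that all maximizers are less than $u_1$ on the left side of the box and greater than $u_r$ on the right side. We examine each level $\tau$ in the box.

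Let $\tau<\tau_0$. Then $L''<0$ on each $A_i$, so $A_i$ contains at most one maximizer, which has type $1$. By Lemma \ref{order}(ii), $u_i$ is the only maximizer when $\beta_1$ equals $\xi_i=\beta_1^0+(\tau_0-\tau)P'(u_i)$. By Lemma \ref{order}(i), the signature is $(1)$ for $\beta_1\leq\xi_1$ and for $\beta_1\geq\xi_r$. For $\xi_i<\beta_1<\xi_{i+1}$ the span lies in $(u_i,u_{i+1})$, and exactly one such $\beta_1$ has a span containing the gap between $A_i$ and $A_{i+1}$. That parameter has signature $(1,1)$ and the others have signature $(1)$.

Let $\tau=\tau_0$ and $\beta_1\neq\beta_1^0$. The maximizers lie either all in $A_1\cap(a,u_1)$ or all in $A_r\cap(u_r,b)$. Since $L''<0$ on these intervals, the signature is $(1)$.

Let $\tau>\tau_0$. By Lemma \ref{order}(iii), the maximizers lie in the union of the same two intervals. Each interval contains at most one, of type $1$. For $A_r\cap(u_r,b)$ this is clear if $k_r=1$. If $k_r\geq2$, then $m'>0$ on the interval, so a maximizer $x$ in it is not degenerate. Thus $m(x)>\tau$, and $L''<0$ on the part of $A_r$ to the right of $x$, which excludes a second maximizer. The other interval is symmetric. By Lemma \ref{order}(i), exactly one parameter at this level has a span containing $[u_1,u_r]$. It lies in the box and has signature $(1,1)$, and the others in the box have signature $(1)$.

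Since $\eta$ can be taken arbitrarily small, the points of signature $(1,1)$ just found tend to $\beta^0$ as $\tau\to\tau_0$. Near a parameter of signature $(1,1)$, the two local maximum values of $L$ are analytic in $\beta$, and their difference has gradient $(u_2-u_1,u_2^p-u_1^p)$. So $S$ is there an analytic arc satisfying (\ref{slope}). We conclude that, in the box, $S$ consists of $\beta^0$, of $r-1$ arcs below it, and of one arc above it. The spans on the $i$th lower arc lie in $(u_i,u_{i+1})$, and those on the upper arc contain $[u_1,u_r]$.

\emph{Step 3: the global picture.}
Nodes are isolated in $S$ by Step 2 and form a closed set, so by Step 1 finitely many lie below any level. By (\ref{slope}), a maximal arc is a Lipschitz graph over an interval of levels. At a finite end of that interval it converges to a point of $S$, which is a node by maximality. This proves (b). It also shows that ascending paths are unique and reach all higher levels. By Step 2, spans increase along them.

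Let $[x,y]\subset(a,b)$ with $x<y$. At a level above $\max_{[x,y]}m$ there is no maximizer in $[x,y]$, so a single span contains $[x,y]$. Hence $S$ is nonempty. Choosing $[x,y]$ to contain the spans of two given points of $S$, we see from Lemma \ref{order}(i) that their ascending paths coincide at such levels. This proves (c). It also shows that the spans along an ascending path exhaust $(a,b)$.

We record one more consequence. For $\beta,\beta'\in S$, with $U(\beta')=\{u_1'<\dots<u_r'\}$,
\begin{equation}
\label{nesting}
\text{the path from $\beta$ enters $\beta'$ by its $i$th lower arc}\iff\Lambda(\beta)\subset(u_i',u_{i+1}').
\end{equation}
The forward implication holds because spans increase. Conversely, the inclusion forces $\beta_2<\beta_2'$ by Lemma \ref{order}(i) and (iii). At level $\beta_2'$ the path from $\beta$ has a span meeting $\Lambda(\beta')$, so it is at $\beta'$. The forward implication then identifies the arc.

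\emph{Step 4: singularities.}
By (\ref{hessian}), the gradient jumps from $(u_1,u_1^p)$ to $(u_2,u_2^p)$ across an arc. The arcs are dense in $S$, so $\psi_\infty^\beta$ is not analytic at any point of $S$. This completes (a). As $\beta\notin S$ tends to a leaf $\beta^0$ with maximizer $u_0$, we have $u\to u_0>0$ and $L''(u;\beta)\uparrow0$. So (\ref{hessian}) gives the claims about derivatives in (d).

Finally let $\beta$ be the point at level $\beta_2^0+\lambda^{2k-2}$ on the arc leaving $\beta^0$, with maximizers $u_0+y_\pm$, where $y_-<0<y_+$ and $y_\pm\to0$ as $\lambda\downarrow0$. For a number $h=h(\lambda)$ and constants $A,B>0$,
\[
L(u_0+y;\beta)-L(u_0;\beta)=hy+B\lambda^{2k-2}y^2(1+O(y))-Ay^{2k}(1+O(y)),
\]
with analytic error terms. This expression is nonnegative at $y_\pm$. One of the two points has $hy\leq0$, and is therefore $O(\lambda)$. Stationarity there gives $h=O(\lambda^{2k-1})$, and then the other point is $O(\lambda)$ too. Subsequential limits of $y_\pm/\lambda$ are global maximizers of a polynomial $h_0y+By^2-Ay^{2k}$, one of them nonpositive and one nonnegative. This forces $h_0=0$ and $y_\pm/\lambda\to\pm(B/kA)^{1/(2k-2)}$.
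\end{proof}

\section{Construction of edge-weight distributions}
\label{construction}

In this section we prove Theorem \ref{realization}. To each node $v$ we attach a convex function $F_v$ that produces the desired signature. The density of $\mu$ is, up to tilting, $\exp(-\sum_vN_vF_v)$, where the weights $N_v$ increase rapidly from children to parents. Laplace's method shows that $I$ resembles $N_vF_v$ on the region belonging to $v$, and screening excludes critical points between the regions. A fixed point argument then perturbs all the $F_v$ at once so that every coexistence condition holds exactly.

Fix $T$ and $p$. Choose intervals $J_v=[a_v,b_v]\subset[0,1]$ and points $a_v<u_{v,1}<\dots<u_{v,r}<b_v$, one for each entry of the label of $v$, so that the interval of the $i$th child of $v$ lies in $(u_{v,i},u_{v,i+1})$. If $T$ is finite, give the root the interval $[0,1]$ and work downward. If $T$ is infinite, fix nodes $v_1,v_2,\dots$ with $v_{j+1}$ the parent of $v_j$. Choose $J_{v_j}\subset\Int J_{v_{j+1}}$ with union $(0,1)$, and then work downward. Let $O_v$ be $\Int J_v$ with the intervals of the children removed. This open set has $r$ components, each containing one $u_{v,i}$.

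In the next two lemmas the node is fixed, its label is $(k_1,\dots,k_r)$, and we drop the subscript $v$ from $F_v$, $O_v$ and $u_{v,i}$.

\begin{lemma}
\label{model}
There is a convex $C^1$ function $F$ on $\R$, smooth on $O$ and affine on each component of $\R\setminus O$, with the following properties, where $q=F''/P''$.
\begin{enumerate}
\item[(F1)] $F-P$ has a zero of order $2k_i$ at $u_i$ and is positive elsewhere on $[0,1]$.
\item[(F2)] $q>1$ on $O$, except at those $u_i$ with $k_i\geq2$. Also $F''(u)\to\infty$ as $u\downarrow a_v$ and as $u\uparrow b_v$.
\item[(F3)] $q'<0$ on $(a_v,u_1)$, and at $u_1$ if $k_1=1$. Likewise $q'>0$ on $(u_r,b_v)$, and at $u_r$ if $k_r=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=F-P$ and set $g(u_i)=g'(u_i)=0$. Near $u_i$ take $q=1+(u-u_i)^{2k_i-2}$ if $k_i\geq2$. If $k_i=1$, then $r\geq2$, and we take $q=2-(u-u_1)$ for $i=1$ and $q=2+(u-u_i)$ for $i>1$.

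On the interval $[x,y]$ of the $i$th child, let $F$ be the chord of $P$ plus a constant $\epsilon>0$. Then $g\geq\epsilon$ on $[x,y]$, $g(x)=\epsilon$, and $g'(x)>0$ does not depend on $\epsilon$. To join the pieces on $(u_i,x)$ we need a smooth positive $g''$, with the given germ at $u_i$, of total mass $g'(x)$ and barycenter $x-\epsilon/g'(x)$. For small $\epsilon$ this barycenter lies in $(u_i,x)$. We can therefore extend the germ to a positive function of very small mass and add a suitable bump. The interval $(y,u_{i+1})$ is treated in the same way.

On $(u_r,b_v)$ continue $q$ with $q'>0$, so that $F''\to\infty$ at $b_v$ and $p<\int_{u_r}^{b_v}F''<\infty$. Then $F'(b_v)>p$, so $g$ increases on $[u_r,1]$. Continue $q$ similarly on $(a_v,u_1)$, with $q'<0$ and $-\infty<F'(a_v)<0$. Near either endpoint one can take $F''$ proportional to the inverse square root of the distance to that endpoint.
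\end{proof}

A \emph{window} is a union $Q$ of $r$ compact intervals, one in each component of $O$, with every $u_i\in\Int Q$. Let $\|\cdot\|_Q$ be the largest of the supremum norms on $Q$ of the derivatives of orders $0,\dots,2\max_ik_i+1$.

\begin{lemma}
\label{stability}
For every sufficiently large window $Q$ there is $\epsilon(Q)>0$ with the following property. Let $f=I[\nu]/N$ for a non-degenerate measure $\nu$ on $[0,1]$ and some $N>0$. Suppose that $f$ is finite near $Q$, that $\|f-F\|_Q<\epsilon(Q)$, and that $f-F$ vanishes to order at least $2k_i$ at each $u_i$. Then for $\nu$ the parameter $(0,N/2)$ has maximizers $u_1,\dots,u_r$ and signature $(k_1,\dots,k_r)$. No other parameter has a degenerate maximizer in $Q$.
\end{lemma}

\begin{proof}
At $(0,N/2)$ we have $L=N(P-f)/2$. On each component of $[0,1]\setminus Q$, the convex function $f$ lies above its tangent at an adjacent endpoint of $Q$. As $Q$ increases to $O$, this component shrinks to a component of $[0,1]\setminus O$, and the corresponding tangent of $F$ converges to the affine piece of $F$ there. That piece strictly exceeds $P$ by (F1). So for large $Q$ and small $\epsilon(Q)$ we have $f>P$ on $[0,1]\setminus Q$.

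Put $q_f=f''/P''=2m/N$. If $k_i\geq2$, then $q_f-1$ vanishes to order at least $2k_i-2$ at $u_i$. For small $\epsilon(Q)$, its derivative of order $2k_i-2$ is positive on a fixed neighborhood of $u_i$. By Taylor's theorem, $q_f>1$ and $(u-u_i)q_f'>0$ on that neighborhood with $u_i$ removed. On the rest of $Q$, the strict inequalities in (F2) and (F3) survive a small perturbation. So $q_f$ satisfies on $Q$ all the inequalities stated for $q$. In particular $f-P$ is strictly convex on each component of $Q$, with a zero of order exactly $2k_i$ at $u_i$. This proves the first claim.

Let $u\in Q$ be a degenerate maximizer of another parameter. It is not one of the $u_i$ with $k_i\geq2$, so its level $m(u)$ exceeds $N/2$. By Lemma \ref{order}(iii), $u\notin[u_1,u_r]$. But then $q_f'(u)\neq0$, which contradicts $m'(u)=0$.
\end{proof}

We now introduce the perturbations. For $1\leq i\leq r$ and $0\leq j<2k_i$, choose $\phi_{v,ij}\in C_c^\infty(O_v)$ equal to $(u-u_{v,i})^j/j!$ near $u_{v,i}$ and to $0$ near the other points $u_{v,i'}$. Put
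\[
F_v^c=F_v+\sum_{i,j}c_{v,ij}\,\phi_{v,ij},\qquad |c_{v,ij}|\leq\rho_v.
\]
By (F2), we can fix $\rho_v>0$ so small that $(F_v^c)''\geq\kappa_v>0$ on $O_v$ for all these coefficients. The array $c=(c_{v,ij})$ ranges over a product $\mathcal C$ of compact intervals, which carries the product topology.

Given weights $N_w>0$, let $W_v^c=\sum_{w\preceq v}N_wF_w^c$. The set $O_z$ meets $J_w$ only if $z\preceq w$. So for $w\preceq v$, the difference $W_v^c-W_w^c$ agrees on $J_w$ with an affine function $\ell_{v,w}$ that does not depend on $c$. Moreover $\ell_{v,w}=\ell_{v,z}+\ell_{z,w}$ for $w\preceq z\preceq v$. Define
\[
\mu_{v,w}^c(dx)=\exp\left(-W_v^c(x)+\ell_{v,w}(x)\right)\mathbf 1_{J_v}(x)\,dx.
\]
For fixed $v$ and $c$ these log-concave measures are tilts of one another. They are continuous in $c$ in total variation.

For a window $Q_w$ to which Lemma \ref{stability} applies, put
\[
\eta_w=\min\Big(\rho_w,\ \frac{\epsilon(Q_w)}{1+\sum_{i,j}\|\phi_{w,ij}\|_{Q_w}}\Big).
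\]
We say that $v$ is \emph{prepared} if weights $N_w$ and such windows $Q_w$ have been chosen for all $w\preceq v$ so that, for every $c\in\mathcal C$:
\begin{enumerate}
\item[(A)] $\big\|I[\mu_{v,w}^c]/N_w-F_w^c\big\|_{Q_w}<\eta_w$ for all $w\preceq v$;
\item[(B)] every point of $\Int J_v\setminus\bigcup_{w\preceq v}\Int Q_w$ is screened for $\mu_{v,v}^c$.
\end{enumerate}

\begin{proposition}
\label{graft}
Suppose that all children of $v$ are prepared. There is a window $Q_v$ such that $v$ is prepared for every sufficiently large $N_v$. Moreover, if $z$ is a child of $v$ and $w\preceq z$, then $\mu_{v,w}^c\to\mu_{z,w}^c$ in total variation as $N_v\to\infty$, uniformly in $c$.
\end{proposition}

\begin{proof}
Drop the subscript $v$ from $N_v,F_v,O_v,\kappa_v$ and write $W_v^c=NF^c+V$. The function $V$ is convex, does not depend on $N$, and is affine on each component of $O$. Both $V$ and $V'$ are bounded on $[0,1]$ uniformly in $c$.

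\emph{Step 1: the descendants.}
Let $z$ be a child, and let $\ell$ be the affine function that agrees with $F$ on $J_z$. The density of $\mu_{v,z}^c$ on $J_v$ is
\begin{equation}
\label{childdensity}
\exp\big(-N(F^c-\ell)-\widetilde V\big),
\end{equation}
where $\widetilde V$ differs from $V$ by a fixed affine function and equals $W_z^c$ on $J_z$. The convex function $F^c-\ell$ vanishes on $J_z$ and has second derivative at least $\kappa$ on the two adjacent components of $O$. Dominated convergence gives $\mu_{v,z}^c\to\mu_{z,z}^c$ uniformly in $c$. Multiplying by $e^{\ell_{z,w}}$ gives the stated convergence. By continuity of $I$ and compactness of $\mathcal C$, (A) holds for all $w\neq v$ once $N$ is large.

\emph{Step 2: Laplace's method.}
The open set $(F^c)'(O)=F'(O)$ does not depend on $c$. For $s$ in this set, define $x_s\in O$ by $(F^c)'(x_s)=s$, and let $F^*(s)=sx_s-F^c(x_s)$. For the measure $\mu_{v,v}^c$,
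\[
M(Ns)=e^{NF^*(s)}\int_{J_v}e^{-N(F^c(x)-sx+F^*(s))-V(x)}\,dx.
\]
Work locally in $(s,c)$ and insert a smooth cutoff, supported in the component of $O$ containing $x_s$ and equal to $1$ near $x_s$. The discarded part of the integral is exponentially small in $N$, as is each of its $s$-derivatives. In the remaining part substitute
\[
y=\operatorname{sgn}(x-x_s)\sqrt{2D_{F^c}(x,x_s)}.
\]
This gives $\int e^{-Ny^2/2}R(y,s,c)\,dy$, with $R$ smooth, compactly supported in $y$, and positive at $y=0$. So $\sqrt N$ times the integral converges to a positive function, together with all its $s$-derivatives. Hence $K(Ns)/N\to F^*(s)$ with all derivatives, uniformly in $c$ and locally uniformly in $s\in F'(O)$.

The Legendre transform of $s\mapsto K(Ns)/N$ is $I/N$, and $(F^*)''>0$. By the inverse function theorem, $\|I[\mu_{v,v}^c]/N-F^c\|_Q\to0$ uniformly in $c$ for every window $Q$. So (A) holds for $w=v$ and large $N$, whichever window is chosen.

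\emph{Step 3: screening.}
Suppose that no window allowed by Lemma \ref{stability} makes (B) true for all large $N$. Then there is a sequence along which $Q_v$ increases to $O$, $N\to\infty$, $c\to\bar c$, and some point $u\in\Int J_v\setminus\bigcup_{w\preceq v}\Int Q_w$ is not screened. We suppress the index of the sequence. Let $\theta$ be the dual of $u$ for $\mu_{v,v}^c$. Passing to a subsequence, $\theta/N\to s\in[-\infty,\infty]$.

If $s\in F'(O)$, then by Step 2 the point $u$ converges to a point of $O$. This is impossible because $Q_v$ increases to $O$. So either $s$ is the slope of $F$ on the interval of a child, or $s\geq F'(b_v)$, or $s\leq F'(a_v)$. We show in each case that $u$ is eventually screened.

\emph{Case 1: $s$ is the slope of $F$ on $J_z$ for a child $z$.}
Let $K$ and $\theta$ now refer to the tilt $\mu_{v,z}^c$. This shifts $\theta$ by $-Ns+O(1)$, so now $\theta=o(N)$. If $\theta$ converges along a subsequence, then by Step 1 the point $u$ converges to a point of $\Int J_z\setminus\bigcup_{w\preceq z}\Int Q_w$. That point is screened for $\mu_{z,z}^{\bar c}$, since $z$ is prepared. By openness, $u$ is eventually screened.

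Otherwise we may assume $\theta\to+\infty$, the other sign being symmetric. By (\ref{childdensity}), $u$ and $K''(\theta)$ are the mean and variance of the density proportional to $e^{-\Phi}$ on $J_v$, where
\[
\Phi(x)=N(F^c-\ell)(x)+\widetilde V(x)-\theta x.
\]
Eventually $\Phi'\leq-\theta/2$ on $[a_v,b_z]$, while $\Phi''\geq\kappa N$ on a fixed interval immediately to the right of $b_z$. So the minimizer $x_0$ satisfies $0\leq x_0-b_z=O(\theta/N)$. Lemma \ref{variance} applies with
\[
\delta=\sqrt{2/(\kappa N)}+2/\theta.
\]
Indeed, $\Phi$ rises by at least $1$ within distance $\sqrt{2/(\kappa N)}$ of $x_0$ in each direction, unless $b_z$ is reached first. In that event it rises by at least $1$ within a further distance $2/\theta$. Hence $u\to b_z$ and $\theta K''(\theta)=O(\theta/N+1/\theta)\to0$. On the other hand, $K'(0)$ tends to the mean of the normalized measure $\mu_{z,z}^{\bar c}$, which is less than $b_z$. So (\ref{screen}) eventually holds with $\theta'=0$.

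\emph{Case 2: $s\geq F'(b_v)$.}
Here take $\Phi(x)=NF^c(x)+V(x)-\theta x$ on $J_v$. If $s$ is finite, the minimizer tends to $b_v$. Since $(F^c)''=F''\to\infty$ at $b_v$, Lemma \ref{variance} applies with $\delta=o(N^{-1/2})$. If $s=\infty$, then eventually $\Phi'\leq-\theta/2$ on $J_v$, and the lemma applies with $x_0=b_v$ and $\delta=2/\theta$. In both situations $u\to b_v$ and $(|\theta|+N)K''(\theta)\to0$. Take $\theta'=Ns'$ with $s'\in F'(O)$ fixed. By Step 2, $K'(\theta')$ tends to a point of $O$, so (\ref{screen}) eventually holds.

The case $s\leq F'(a_v)$ is symmetric to Case 2. This contradiction proves (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{realization}]
\emph{Step 1: a family of approximate solutions.}
We construct measures $\nu^c$ with positive log-concave densities on $(0,1)$, continuous in $c\in\mathcal C$, and affine functions $\ell_w$ independent of $c$, with the following properties. For every $c$, writing $f_w^c=I[e^{\ell_w}\nu^c]/N_w$:
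\begin{enumerate}
\item[(A$'$)] $\|f_w^c-F_w^c\|_{Q_w}<\eta_w$ for all $w\in T$;
\item[(B$'$)] every point of $(0,1)\setminus\bigcup_w\Int Q_w$ is screened for $\nu^c$.
\end{enumerate}
If $T$ is finite, prepare its nodes from the leaves up to the root $v$ by Proposition \ref{graft}. Take $\nu^c=\mu_{v,v}^c$ and $\ell_w=\ell_{v,w}$.

If $T$ is infinite, prepare $v_1,v_2,\dots$ in turn, each after its finitely many descendants. Put $\nu_j^c=\mu_{v_j,v_1}^c$. The restriction of $\nu_{j+1}^c$ to $J_{v_j}$ is $\nu_j^c$. For $w\preceq v_j$ we have $\mu_{v_j,w}^c=e^{\ell_w}\nu_j^c$, where $\ell_w=\ell_{v_j,w}-\ell_{v_j,v_1}$ does not depend on $j$.

Once $v_j$ is prepared, with $j\geq2$, openness and compactness give $\delta_j\in(0,1]$ with the following property. For every $c$, any measure on $[0,1]$ within total variation distance $\delta_j$ of $\nu_j^c$ satisfies (A$'$) for $w\preceq v_j$, and all points of the compact set $J_{v_{j-1}}\setminus\bigcup_{w\preceq v_j}\Int Q_w$ are screened for it. By Proposition \ref{graft} we can take $N_{v_{j+1}}$ so large that
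\[
\sup_c\|\nu_{j+1}^c-\nu_j^c\|_{\rm TV}\leq2^{-j}\min(\delta_2,\dots,\delta_j).
\]
Then $\nu_j^c$ converges uniformly in $c$ to a finite measure $\nu^c$, which is within $\delta_j$ of $\nu_j^c$ for every $j\geq2$. So (A$'$) and (B$'$) hold. The density of $\nu^c$ is positive and log-concave on each $J_{v_j}$, and hence on $(0,1)$.

\emph{Step 2: exact coexistence.}
Define the errors
\[
E_{w,ij}(c)=(f_w^c-F_w)^{(j)}(u_{w,i}),\qquad 0\leq j<2k_i.
\]
Each is continuous on $\mathcal C$. Since $(F_w^c-F_w)^{(j)}(u_{w,i})=c_{w,ij}$, property (A$'$) gives
\[
|c_{w,ij}-E_{w,ij}(c)|<\eta_w\leq\rho_w.
\]
Thus $c\mapsto c-E(c)$ maps the compact convex set $\mathcal C$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point $c$. There $E(c)=0$, so $|c_{w,ij}|<\eta_w$, and the definition of $\eta_w$ gives $\|f_w^c-F_w\|_{Q_w}<\epsilon(Q_w)$ for every $w$.

Let $\mu$ be $\nu^c$ normalized. Apply Lemma \ref{stability} to the tilt $e^{\ell_w}\nu^c$. It gives, for each $w$, a node $\beta^w$ of the transition set $S$ of $\mu$ whose maximizers are the $u_{w,i}$ and whose signature is the label of $w$. By (B$'$) and Lemma \ref{screened}, every degenerate maximizer lies in some $Q_w$. By Lemma \ref{stability} it then belongs to $\beta^w$.

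\emph{Step 3: there are no other nodes.}
By (\ref{nesting}) and the choice of the intervals, $\beta^w$ lies in the $i$th branch below $\beta^v$ exactly when $w\preceq z$ for the $i$th child $z$ of $v$. Every node of $S$ with a degenerate maximizer, and in particular every leaf, is one of the $\beta^w$. Any remaining node $\beta$ has at least three maximizers. It is therefore the first meeting point of the ascending paths from two leaves $\beta^w$ and $\beta^{w'}$. Let $v$ be the lowest common ancestor of $w$ and $w'$ in $T$. The two paths enter $\beta^v$ by different arcs, so $\beta=\beta^v$. Hence $w\mapsto\beta^w$ is an isomorphism from $T$ onto $T(\mu,p)$.
\end{proof}

When the weights take finitely many values, the labels are restricted. For $p=2$ the following phase rule belongs to the Curie--Weiss theory of \cite{EN}, and our sharpness proof adapts the quadrature idea used there.

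\begin{theorem}
\label{rule}
Let $p,d\geq2$. A sequence $(k_1,\dots,k_r)$ of positive integers can be a signature for a measure with exactly $d$ support points only if $k_1+\dots+k_r\leq d$. Every sequence with $k_1+\dots+k_r=d$ is a signature for some such probability measure on $[0,1]$.
\end{theorem}

\begin{proof}
For points $x_1,\dots,x_d$, let $\mathcal D=\prod_j(\partial-x_j)^2$, where $\partial$ denotes differentiation. By Rolle's theorem, a smooth function $R$ with $\mathcal DR>0$ on an interval has at most $2d$ zeros there, counted with multiplicity.

Let $\mu$ have support $\{x_1,\dots,x_d\}$. We may assume $\beta_2>0$. Put $s=\theta-2\beta_1$, $\gamma=1/(p-1)$ and $\lambda=(2p\beta_2)^{-\gamma}$. The equation $L'=0$ reads $s>0$ and $K'(\theta)=\lambda s^\gamma$. So the zeros of $L'$ correspond, with multiplicity, to the zeros on $(0,\infty)$ of
\[
R(s)=s^{-\gamma}M'(s+2\beta_1)-\lambda M(s+2\beta_1).
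\]
The operator $\mathcal D$ annihilates the second term. Because
\[
s^{-\gamma}e^{sx}=\frac1{\Gamma(\gamma)}\int_{-\infty}^x(x-y)^{\gamma-1}e^{sy}\,dy,
\]
the first term is the Laplace transform of a nonzero, nonnegative density. Hence $\mathcal DR>0$. On the other hand, $L'$ has a zero of order $2k_i-1$ at $u_i$ and a further zero between any two consecutive maximizers. So $2\sum k_i-1\leq2d$, which is the bound.

Now let $\sum k_i=d$. By Theorems \ref{structure} and \ref{realization}, there are a measure $\mu$ with positive density on $(0,1)$ and a parameter $\beta$ with this signature. Let $\theta_i$ be the duals of its maximizers $u_i$. The $2d$ functions $x^je^{\theta_ix}$, $0\leq j<2k_i$, form a Chebyshev system on $[0,1]$. We use the existence of the lower principal representation \cite[Chapter II]{KS}: given a Chebyshev system of $2d$ functions on $[0,1]$ and a finite positive measure with infinite support, some positive measure on exactly $d$ points of $(0,1)$ gives these functions the same integrals. Let $\nu$ be such a measure for $\mu$, with atoms $x_1,\dots,x_d$.

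The difference $M_\mu-M_\nu$ vanishes to order at least $2k_i$ at $\theta_i$, and $\mathcal D(M_\mu-M_\nu)>0$. So these orders are exact and there are no other zeros. The difference is positive for large $\theta$, and hence $K_\nu\leq K_\mu$ everywhere. Consequently $I[\nu]\geq I[\mu]$, and near $u_i$,
\[
I[\nu](u)-I[\mu](u)\leq(K_\mu-K_\nu)\big(I[\nu]'(u)\big)=O\big((u-u_i)^{2k_i}\big).
\]
Thus $\beta$ has the same maximizers and types for $\nu$ as for $\mu$. Normalizing $\nu$ does not affect them.
\end{proof}

\section{Universal asymptotics and generic behavior}
\label{asymptotics}

The tree is finite whenever $\mu$ is not extremely thin at the ends of its support. This covers all finitely supported distributions and all Beta distributions.

\begin{proposition}
\label{finite}
Let $\mu$ be non-degenerate and $p\geq2$. If $x\log\mu([a,a+x])\to0$ and $x\log\mu([b-x,b])\to0$ as $x\downarrow0$, then $T(\mu,p)$ is finite.
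\end{proposition}

\begin{proof}
Fix $\epsilon>0$, let $\theta\to\infty$, and put $x=\epsilon/\sqrt\theta$. Under the normalized tilt by $\theta$, the probability of $[a,b-2x)$ is at most
\[
e^{-\theta x}/\mu([b-x,b])=\exp\big(-\epsilon\sqrt\theta+o(\sqrt\theta)\big).
\]
So $\theta K''(\theta)\leq4\epsilon^2+o(1)$, and therefore $\theta K''(\theta)\to0$. Taking $\theta'=0$ in (\ref{screen}), we see that all points near $b$ are screened. The same holds near $a$. The degenerate maximizers are thus zeros of the analytic function $m'$ in a compact set, and there are finitely many. In particular there are finitely many leaves. A node without a degenerate maximizer has at least two children, and there are fewer such nodes than leaves.
\end{proof}

In the sense of Baire category, however, the typical tree is infinite.

\begin{proposition}
\label{generic}
Fix $p\geq2$ and give the probability measures on $[0,1]$ the weak topology. For every $n$, the measures with at least $n$ critical points contain an open dense set. Hence (\ref{hyp}) holds only on a nowhere dense set, and the measures with infinitely many critical points contain a dense $G_\delta$.
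\end{proposition}

\begin{proof}
Given $\tau>0$, put $R=4p^2\tau$ and $\epsilon_\tau=e^{-R}/R$. We claim that if $K''(\theta)<\epsilon_\tau$, then $u=K'(\theta)$ is a maximizer at level $\tau$. Since $|K'''|\leq K''$, we have $D_K(\theta+h,\theta)\leq h^2/R$ for $|h|\leq R$. The same bound holds for $|h|>R$, because $D_K(\theta+h,\theta)\leq|h|$. By duality,
\[
D_I(x,u)\geq R(x-u)^2/4\geq2\tau D_P(x,u)\qquad\text{for all }x\in[0,1],
\]
which proves the claim.

Let $\mathcal U_n$ be the set of non-degenerate $\mu$ for which there are $\tau>0$ and $\theta_0<\theta_1'<\theta_1<\dots<\theta_n'<\theta_n$ with
\[
K''(\theta_j)<\epsilon_{\tau+1}\quad\text{and}\quad m(K'(\theta_j'))<\tau\quad\text{for all }j.
\]
This set is open. For $\mu\in\mathcal U_n$, no $K'(\theta_j')$ is a maximizer at level $\tau$, so each lies in the span of a point of $S$ at that level. By the claim and Lemma \ref{order}(iii), these spans contain no $K'(\theta_j)$. Thus $S$ has $n$ distinct points at level $\tau$, and descending from them gives $n$ distinct leaves.

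For density, it suffices to approximate a measure $\mu$ supported in $[0,y]$ with $y<1$. Choose $0<h_0<\dots<h_n\leq1-y$, add an atom of mass $e^{-Nh_j^2}$ at each $y+h_j$, and normalize. The result tends to $\mu$ as $N\to\infty$. Its normalized tilt by $\theta_j=2Nh_j$ tends to the point mass at $y+h_j$. Its normalized tilt by $\theta_j'=N(h_{j-1}+h_j)$ tends to the uniform law on $\{y+h_{j-1},y+h_j\}$. So $K''(\theta_j)\to0$ while $m(K'(\theta_j'))$ stays bounded, and the measure lies in $\mathcal U_n$ for large $N$. The last assertions follow from Corollary \ref{single} and Baire's theorem.
\end{proof}

Because ascending paths merge, they all have the same behavior far from the origin. The limiting direction depends on $\mu$ only through $a$ and $b$. The next order depends on the tails.

\begin{proposition}
\label{trunk}
Let $\mu$ be non-degenerate and $p\geq2$. Along any ascending path in $S$ we have $\beta_1/\beta_2\to-(b^p-a^p)/(b-a)$. Suppose further that $\mu([0,x])\sim C_0x^{\alpha_0}$ and $\mu([1-x,1])\sim C_1x^{\alpha_1}$ as $x\downarrow0$, with $C_0,C_1>0$ and $\alpha_0,\alpha_1\geq0$. Then
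\[
2(\beta_1+\beta_2)=(\alpha_1-\alpha_0)\log(2\beta_2)+\alpha_1\log(p-1)+\log\frac{C_0\Gamma(\alpha_0+1)}{C_1\Gamma(\alpha_1+1)}+o(1).
\]
\end{proposition}

\begin{proof}
The spans $[u_-,u_+]$ along the path exhaust $(a,b)$, so integrating (\ref{slope}) gives the first claim. Under the tail assumption, as $s\to\infty$,
\[
M(-s)\sim C_0\Gamma(\alpha_0+1)s^{-\alpha_0},\qquad e^{-s}M(s)\sim C_1\Gamma(\alpha_1+1)s^{-\alpha_1}.
\]
Comparing the values at $s$ and $s/2$ and using convexity gives $K'(-s)=O(1/s)$ and $1-K'(s)=O(1/s)$. By (\ref{stationary}), the duals of $u_\pm$ satisfy $\theta_-\sim-2\beta_2$ and $\theta_+\sim2(p-1)\beta_2$. So $u_-$ and $1-u_+$ are $O(1/\beta_2)$. Evaluating $L$ at both maximizers with the help of (\ref{stationary}) gives
\[
(1-p)\beta_2u_-^p+\tfrac12K(\theta_-)=\beta_1+\beta_2-\beta_2D_P(1,u_+)+\tfrac12\big(K(\theta_+)-\theta_+\big).
\]
The terms $\beta_2u_-^p$ and $\beta_2D_P(1,u_+)$ are $O(1/\beta_2)$, and the formula follows.
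\end{proof}

\begin{remark}
For symmetric $\mu$ with atoms at $0$ and $1$, this recovers the asymptote $\beta_1+\beta_2=0$ of \cite{DLY}, now without (\ref{hyp}). For Uniform$(0,1)$ the asymptote is $\beta_1+\beta_2=\frac12\log(p-1)$. When $\alpha_0\neq\alpha_1$, as for an asymmetric Beta distribution, the curve has no straight asymptote.
\end{remark}

\end{document}
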